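# NEUSTADT DIFFERENTIABILITY WITHOUT LOCAL CONVEXITY AND ITS APPLICATION TO MATHEMATICAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Pseudo-convexity, due to O. L. Mangasarian [12], was carried over by S. Tagawa [15] to functions on an arbitrary linear topological space. The gradient is replaced there by the differential of L. W. Neustadt [13], now usually called the Hadamard directional derivative. This differential need not be linear, so the theory does not presuppose a single non-zero continuous linear functional. Yet the only infinite dimensional example in [15] is the norm of a Hilbert space. In this paper we ask what the added generality contains. Can such functions distinguish points which linear functionals cannot? Can the quasi-norm of a space which is not locally convex be made differentiable, as every norm is? We obtain the following answers, "differentiable" always being meant in Neustadt's sense.

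(A) In a complete metrizable space, differentiable real functions separate exactly the same pairs of points as continuous linear functionals. Completeness is needed: on a quasi-normed space of countable dimension, even one with trivial dual, they approximate every continuous function uniformly.

(B) A quasi-Banach space has an equivalent differentiable quasi-norm if and only if it has a differentiable bump function. If the space contains no copy of $c_0$, this happens if and only if it is locally convex. The restriction concerning $c_0$ is needed.

(C) In every linear topological space, a differentiable quasi-convex function on an open convex set remains differentiable for the associated locally convex topology.

The closest earlier results are these. N. J. Kalton [10] joined any two points of an F-space with trivial dual by a curve with zero derivative, which gives (A) for those spaces. This method does not reach spaces such as that of M. Ribe [14], where the dual fails to separate points but all such curves are constant. F. Albiac [1], [2] studied the effect of local convexity on Lipschitz maps. For functions with a global Lipschitz constant, the separation statement in (A) and the local convexity in (B) follow by summing along polygons, with no exceptional spaces. A differentiable function has only a pointwise constant, and our examples show that this changes the answer. Albiac, Ansorena and Wald [3] proved that differentiability of all Lipschitz curves forces a quasi-Banach *range* to be locally convex, whereas (B) concerns the domain.

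Our method borrows from Banach space theory. The idea of growing a parallelepiped inside a level set, until it either converges or spans $c_0$, comes from Fabian, Whitfield and Zizler [6], who work under locally uniform hypotheses. Deville, Godefroy and Zizler [5] treat pointwise hypotheses under the Radon–Nikodým property, and Fonf's theorem on thin boundaries [7] is a linear relative of Theorem 4.2.

In Section 2 we prove a selection lemma which needs no uniform bound on the differentials. Sections 3, 4 and 5 contain (A), (B) and (C). In Section 4 we also obtain an extension theorem for linear functionals and a criterion for $q$-normability. In Section 6 we apply (B) to programming, and in Section 7 we give examples.

## 2. Differentials and polygonal paths.

All spaces are real. An *F-space* is a complete metrizable linear topological space. Its distance is written $\rho(x-y)$, where $\rho$ is subadditive and $\rho(\lambda x)\le\rho(x)$ for $|\lambda|\le1$. By the Aoki–Rolewicz theorem [11], we may equip a quasi-normed space with a $p$-norm for some $0<p\le1$, so that $\rho(x)=\|x\|^p$ is subadditive.

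We write $X_c$ for $X$ with the locally convex topology, possibly not Hausdorff, whose basic neighborhoods of $0$ are the convex hulls $\operatorname{co}U$ of those of $X$. By the Hahn–Banach theorem, a vector lies in all of them if and only if it is annihilated by the dual $X^*$. For quasi-normed $X$, the topology of $X_c$ is given by the gauge $\|\cdot\|_c\le\|\cdot\|$ of the convex hull of the unit ball.

DEFINITION 2.1 (cf. [13], [15]). A mapping $g$ of an open subset of $X$ into a linear topological space $Y$ is *differentiable* at $\bar x$ if the limit
$$g_{\bar x}(x)=\lim_{\varepsilon\to0+,\ y\to x}\frac{g(\bar x+\varepsilon y)-g(\bar x)}{\varepsilon}$$
exists for every $x\in X$.

The chain rule holds, and continuous convex functions are differentiable [15, Lemma 2.1 and Proposition 3.1]. Hence sums, products, maxima and minima of two differentiable functions are differentiable. Since $g_{\bar x}(0)=0$, for each neighborhood $V$ of $0$ in $Y$ there are a neighborhood $U$ of $0$ in $X$ and $\varepsilon_0>0$ such that
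$$g(\bar x+\varepsilon v)-g(\bar x)\in\varepsilon V\qquad\text{for } v\in U,\ 0<\varepsilon\le\varepsilon_0. \tag{2.1}$$
Thus $g$ is continuous at $\bar x$. If $X$ and $Y$ are quasi-normed, then $\|g(\bar x+h)-g(\bar x)\|=O(\|h\|)$ as $h\to0$.

DEFINITION 2.2. A real function $f$ is *steep* at $\bar x$ if every neighborhood of $0$ contains a vector $v$ such that $f(\bar x+sv)\le f(\bar x)-s$ for all sufficiently small $s>0$.

By (2.1), a function is not steep at a point where it is differentiable. The same is true at a point where it has a continuous linear Gâteaux derivative.

LEMMA 2.1 (cf. [2], [3]). *Let $X$ be an F-space, $U\subset X$, $y\in\operatorname{co}U$ and $\delta>0$. There is a polygonal path $\gamma:[0,1]\to X$ from $0$ to $y$, with a constant velocity belonging to $U$ on each of its finitely many pieces, such that $\rho(\gamma(t)-ty)\le\delta$ for all $t$.*

PROOF. Write $y=\sum\lambda_iv_i$ as a convex combination of elements of $U$. Let $\beta$ start at $0$ and move with velocity $v_i$ for a time $\lambda_i$, repeating this cycle with period $1$. Then $\beta(s)-sy$ is continuous and periodic, so its range is bounded. Take $\gamma(t)=\beta(mt)/m$ for a large integer $m$. ∎

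The next lemma is our main tool. The levels $\mu_n$ in its proof increase strictly, and this forces a maximum to be attained at a point with infinitely many non-zero coordinates.

LEMMA 2.2. *Let $f$ be a continuous real function on an F-space $X$, and let $\varepsilon_n>0$ satisfy $f(0)+\sum\varepsilon_n<\mu$. Let $T_n\subset[0,1]$ be compact sets containing $0$ and $1$, and put $T=\prod T_n$. Let $\gamma_n:T_n\to X$ be continuous, with $\gamma_n(0)=0$ and $\inf_n\rho(\gamma_n(1))>0$. Then there are numbers $a_n\in(0,1]$ with the following properties.*

(a) *$f\big(\sum_{n=1}^Na_n\gamma_n(t_n)\big)<\mu$ for all $N$ and all $t\in T$.*

(b) *If $\sum a_n\gamma_n(t_n)$ converges uniformly on $T$, there is $\bar t\in T$, with infinitely many non-zero coordinates, such that $\bar x=\sum a_n\gamma_n(\bar t_n)$ satisfies*
$$f\big(\bar x+a_n\gamma_n(s)-a_n\gamma_n(\bar t_n)\big)\le f(\bar x)-\varepsilon_n(\bar t_n-s)\qquad\text{for all } n \text{ and } s\in T_n. \tag{2.2}$$

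PROOF. Choose $f(0)=\mu_0<\mu_1<\cdots$ with a limit $\mu'<\mu-\sum\varepsilon_n$. We choose the $a_n$ inductively so that
$$M_n:=\max_{t\in T}\Big\{f\Big(\sum_{k\le n}a_k\gamma_k(t_k)\Big)-\sum_{k\le n}\varepsilon_kt_k\Big\}\le\mu_n . \tag{2.3}$$
Here $M_0=\mu_0$. Suppose that $a_1,\dots,a_{n-1}$ have been chosen, and let $m(a)$ be the maximum in (2.3) with $a$ in place of $a_n$. By compactness, $m$ is continuous on $[0,1]$, and $m(0)=M_{n-1}<\mu_n$. Let $a_n$ be the largest $a\in[0,1]$ with $m(a)\le\mu_n$. Then $a_n>0$, and
$$M_n=\mu_n\qquad\text{whenever } a_n<1. \tag{2.4}$$
Property (a) follows from (2.3).

Suppose that the series converges uniformly. Then $a_n\gamma_n(1)\to0$, so $a_n<1$ for all large $n$. By (2.4), $M_n\to\mu'$. The function
$$H(t)=f\Big(\sum_na_n\gamma_n(t_n)\Big)-\sum_n\varepsilon_nt_n$$
is continuous on the compact space $T$, and attains its maximum at some $\bar t$. Its maximum over the points which vanish after the $n$-th coordinate is $M_n$. Therefore $H(\bar t)\ge\mu'>M_n$ for every $n$, and $\bar t$ has infinitely many non-zero coordinates. Replacing $\bar t_n$ by $s$ cannot increase $H$, which is (2.2). ∎

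PROPOSITION 2.1. *Let $f$ be a continuous real function on an F-space $X$, and let $f(0)<\mu$ and $\delta>0$. Suppose that $y_n\to0$ in $X_c$, while $\inf\rho(y_n)>0$. Then there are a subsequence $(z_n)$ of $(y_n)$ and numbers $a_n\in(0,1]$ such that the set*
$$K=\Big\{\sum_{n=1}^Na_nt_nz_n\ \Big|\ N\ge1,\ 0\le t_n\le1\Big\}$$
*has the following properties.*

(a) *Each point of $K$ is within distance $\delta$ of a point where $f<\mu$.*

(b) *If $\sum a_nt_nz_n$ converges uniformly on $[0,1]^{\mathbb N}$, then $f$ is steep at some point within distance $\delta$ of the closure of $K$.*

PROOF. Take $\varepsilon_n$ as in Lemma 2.2, and put $U_n=\{x\mid\rho(x)<1/n\}$. Choose the subsequence so that $z_n\in\operatorname{co}(\varepsilon_nU_n)$. Lemma 2.1 gives paths $\gamma_n$ from $0$ to $z_n$, with velocities in $\varepsilon_nU_n$, such that $\rho(\gamma_n(t)-tz_n)\le2^{-n}\delta$. Apply Lemma 2.2 with $T_n=[0,1]$. Since
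$$\rho\big(a_n\gamma_n(t_n)-a_nt_nz_n\big)\le2^{-n}\delta,$$
we obtain (a).

Under the hypothesis of (b), the series $\sum a_n\gamma_n(t_n)$ also converges uniformly. The point $\bar x$ of Lemma 2.2 is within distance $\delta$ of the closure of $K$. For each of the infinitely many $n$ with $\bar t_n>0$, write the velocity of $\gamma_n$ just to the left of $\bar t_n$ as $-\varepsilon_nv_n$, where $v_n\in U_n$. Putting $s=\bar t_n-\sigma/\varepsilon_n$ in (2.2), we get
$$f(\bar x+\sigma a_nv_n)\le f(\bar x)-\sigma\qquad\text{for all small }\sigma>0 .$$
As $a_nv_n\in U_n$, the function $f$ is steep at $\bar x$. ∎

## 3. Separation of points.

THEOREM 3.1. *Let $X$ be an F-space, and let $e\in X$ be annihilated by $X^*$. Let $f$ be a real function on an open set $D$ containing the segment $[x,x+e]$. If $f$ is differentiable on $D$, or merely continuous and nowhere steep, then $f(x+e)=f(x)$.*

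PROOF. Suppose not. After a translation, and an interchange of the end points if necessary, we have $x=0$ and $f(0)<\mu<f(e)$ for some $\mu$. Choose $\delta>0$ so that the closed $2\delta$-neighborhood $E$ of $[0,e]$ lies in $D$, and so that $f>\mu$ within distance $\delta$ of $e$. Extend $f|_E$ continuously to $X$ by Tietze's theorem.

The constant sequence $y_n=e$ tends to $0$ in $X_c$, so Proposition 2.1 applies. By (a) we have $e\notin K$, and hence $\sum a_n\le1$. Thus the series in (b) converges uniformly, and $K\subset[0,e]$. It follows that $f$ is steep at an interior point of $E$, a contradiction. ∎

Continuous linear functionals are differentiable, so this proves the first half of (A). We now prove the second half.

THEOREM 3.2. *On a quasi-normed space $X$ of countable algebraic dimension, every continuous real function is a uniform limit of differentiable functions.*

PROOF. Let $E\ne\{0\}$ be a finite dimensional subspace, and let $d(x,E)=\inf_{u\in E}\|x-u\|$. Define $\pi(x)=x$ for $x\in E$, and
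$$\pi(x)=\frac{\int_Eu\,w(x,u)\,du}{\int_Ew(x,u)\,du},\qquad w(x,u)=\max\{0,\ 2d(x,E)-\|x-u\|\},$$
for $x\notin E$, where $du$ is Lebesgue measure on $E$. The mapping $\pi$ is continuous off $E$, and a change of variable gives
$$\pi(\bar x+\varepsilon y)=\bar x+\varepsilon\pi(y)\qquad\text{for }\bar x\in E,\ \varepsilon>0,\ y\in X. \tag{3.1}$$
If $w(y,u)>0$, then $\|u\|^p\le3\|y\|^p$. Convex hulls of bounded subsets of $E$ are bounded, so $\|\pi(y)\|\le C\|y\|$. Hence $\pi$ is continuous on $X$. By (3.1) it is differentiable at each point of $E$.

Write $X$ as the union of an increasing sequence of such subspaces $E_n$, with corresponding mappings $\pi_n$, and put $E_0=\emptyset$. Given a continuous function $f_0$ and $\eta>0$, let
$$\eta_1(x)=\eta/2,\qquad \eta_n(x)=2^{-n}\eta\min\{1,d(x,E_{n-1})^2\}\quad(n\ge2).$$
Suppose that a continuous function $f_{n-1}$ has been defined. A partition of unity on $E_n\setminus E_{n-1}$ gives a continuous function $g_n$ on $E_n$, of class $C^1$ off $E_{n-1}$, such that $|g_n-f_{n-1}|\le\eta_n/2$ on $E_n$. Put
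$$f_n=\max\big\{f_{n-1}-\eta_n,\ \min\{g_n\circ\pi_n,\ f_{n-1}+\eta_n\}\big\}.$$
Then $f_n$ is continuous and $|f_n-f_{n-1}|\le\eta_n$. So $f_n$ converges uniformly to a function $f$ with $|f-f_0|\le\eta$.

Let $\bar x\in E_n\setminus E_{n-1}$. Near $\bar x$ we have $f_n=g_n\circ\pi_n$, so $f_n$ is differentiable at $\bar x$. Moreover
$$|(f-f_n)(\bar x+h)|\le\sum_{k>n}\eta_k(\bar x+h)\le\eta\|h\|^2 .$$
Therefore $f$ is differentiable at $\bar x$. ∎

For instance, the dyadic step functions in $L_p[0,1]$, $0<p<1$, form a space of countable dimension with trivial dual. Differentiable functions generate its topology, although every Gâteaux differentiable real function on it is constant.

## 4. Bump functions and quasi-norms.

DEFINITION 4.1 (cf. [4]). A real function $b$ is a *bump function* if the set $\{x\mid b(x)\ne0\}$ is non-empty and bounded.

A Hausdorff linear topological space with a continuous bump function is locally bounded. Among F-spaces we therefore need to consider only quasi-Banach spaces.

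THEOREM 4.1. *For a quasi-Banach space $X$ the following are equivalent.*

(a) *$X$ has a differentiable bump function.*

(b) *$X$ has an equivalent quasi-norm which is differentiable at every point.*

*If $X$ is separable, they are also equivalent to*

(c) *every continuous real function on $X$ is a uniform limit of differentiable functions.*

PROOF. Assume (a). We may suppose that the bump function satisfies $b(0)=2$, and $b(x)=0$ for $\|x\|\ge1$. Then $\varphi=\min\{1,\max\{0,1-b\}\}$ is differentiable, equals $1$ for $\|x\|\ge1$, and vanishes for $\|x\|\le r$, for some $r\in(0,1)$. It is non-constant on each line through $0$. By Theorem 3.1, $\|\cdot\|_c$ is therefore a norm. Being continuous and convex, this norm is differentiable. Put
$$G(x)=1+\sum_{k\ge0}2^k\varphi(2^{-k}x).$$
The sum is locally finite, so $G$ is differentiable. Its $k$-th term equals $2^k$ if $2^k\le\|x\|$, and vanishes if $2^k\ge\|x\|/r$. Hence $\|x\|\le G(x)\le2\|x\|/r$ for $\|x\|\ge1$. Define $N(0)=0$ and
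$$N(x)=\|x\|_c\,\big\{G(x/\|x\|_c)+G(-x/\|x\|_c)\big\}\qquad\text{for } x\ne0 .$$
Then $N(\lambda x)=|\lambda|N(x)$. Since $\|x\|\ge\|x\|_c$, we have $2\|x\|\le N(x)\le4\|x\|/r$. Thus $N$ is an equivalent quasi-norm, and it is differentiable off $0$ by the chain rule. It is continuous and homogeneous, so it is differentiable at $0$ as well, with $N_0=N$. This proves (b). Conversely, (b) gives the bump function $\max\{0,1-N\}$.

The passage from (a) to (c) is the standard one (cf. [4]). Given a continuous $f$ and $\eta>0$, choose $x_n$ and $\delta_n>0$ so that the balls $\|x-x_n\|<r\delta_n$ cover $X$, and $|f(x)-f(x_n)|<\eta$ for $\|x-x_n\|<\delta_n$. Put $\varphi_n(x)=\varphi((x-x_n)/\delta_n)$. The functions $\psi_n=(1-\varphi_n)\prod_{k<n}\varphi_k$ form a locally finite differentiable partition of unity, and $\sum f(x_n)\psi_n$ is within $\eta$ of $f$. Finally, if a differentiable $h$ is within $1/4$ of $\|\cdot\|$, then $\max\{0,1/2-h\}$ is a bump function. ∎

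The next lemma is known (cf. [9]). We include a proof by the blocking method of James [8].

LEMMA 4.1. *Let $(u_j)$ be a sequence in a quasi-Banach space with $\inf\|u_j\|>0$. If the finite sums of distinct $u_j$ form a bounded set, then the closed linear span of the $u_j$ contains a copy of $c_0$.*

PROOF. By binary expansion and the $p$-triangle inequality, the finite sums $\sum s_ju_j$ with $|s_j|\le1$ are bounded. So there is a bounded operator $S$ on $c_0$ which sends the $j$-th unit vector to $u_j$. Let $\lambda_m$ be its norm on the vectors supported after the $m$-th coordinate. Then $\lambda_m$ decreases to some $\lambda>0$.

Fix $m$ with $\lambda_m<5\lambda/4$. Choose unit vectors $w_i$, with disjoint finite supports after $m$, such that $\|Sw_i\|>3\lambda/4$. If $w=\sum s_iw_i$ and $\max|s_i|=s_k=1$, then $2w_k-w$ is a unit vector, and
$$\|Sw\|^p\ge\|2Sw_k\|^p-\|S(2w_k-w)\|^p\ge\big((3/2)^p-(5/4)^p\big)\lambda^p .$$
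Hence $S$ is an isomorphism on the closed span of the $w_i$. ∎

THEOREM 4.2. *Suppose that a quasi-Banach space $X$ has a bump function which is differentiable, or is continuous and Gâteaux differentiable. Let $Y$ be a closed subspace containing no copy of $c_0$. Then $\|\cdot\|_c$ and $\|\cdot\|$ are equivalent on $Y$. Consequently $Y$ is locally convex, and every continuous linear functional on $Y$ extends continuously to $X$. In particular, $X$ is locally convex or contains a copy of $c_0$.*

PROOF. Translating the bump function and changing its sign if necessary, we obtain a continuous, nowhere steep bump function $f$ and a number $\mu$ with $f(0)<\mu<0$. The set $\{f<\mu\}$ is bounded.

Suppose that there are $y_n\in Y$ with $\|y_n\|=1$ and $\|y_n\|_c\to0$. Apply Proposition 2.1. By (a), the set $K$ is bounded. By (b), the series $\sum a_nt_nz_n$ does not converge uniformly, and so it fails the uniform Cauchy condition. Hence there are disjoint finite intervals of integers $I_j$ and numbers $t_n\in[0,1]$ such that the vectors
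$$u_j=\sum_{n\in I_j}a_nt_nz_n\in Y$$
satisfy $\inf\|u_j\|>0$. All finite sums of distinct $u_j$ lie in $K$. By Lemma 4.1, $Y$ contains a copy of $c_0$, a contradiction.

The extension of functionals follows from the Hahn–Banach theorem for $\|\cdot\|_c$. ∎

Norms are differentiable, so Theorems 4.1 and 4.2 prove the equivalences in (B). For $0<p<1$, the spaces $\ell_p$ and $H^p$ embed in $L_p$, which has cotype $2$ and thus contains no copy of $c_0$. They are not locally convex. Hence they have no differentiable bump function, although their duals separate points.

We also obtain a criterion with no exceptional spaces.

COROLLARY. *A quasi-Banach space $X$ is locally convex if and only if $\ell_2(X)$ has a differentiable bump function.*

PROOF. If $X$ is locally convex, then $\ell_2(X)$ is normable. Otherwise, for each $n$ some finite dimensional subspace $E_n$ of $X$ contains vectors with $\|\sum h_i\|>n\sum\|h_i\|$. The $\ell_2$-sum $Y$ of the $E_n$ is a closed subspace of $\ell_2(X)$ which is not locally convex.

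A sequence in $Y$ equivalent to the basis of $c_0$ would tend to $0$ in each $E_n$. A subsequence would then be a small perturbation of disjoint blocks, and the sum of its first $m$ terms would have size of order $\sqrt m$. So $Y$ contains no copy of $c_0$, and Theorem 4.2 applies. ∎

Definition 2.1 also allows a range which is not locally convex. For such mappings we have the following result.

THEOREM 4.3. *Let $X$ be a quasi-Banach space containing no copy of $c_0$, and let $0<q\le1$. The following are equivalent.*

(a) *$X$ has an equivalent $q$-norm.*

(b) *There are a differentiable mapping $g$ of $X$ into a $q$-normed space and an open set $V$ such that $g^{-1}(V)$ is non-empty and bounded.*

(c) *$X$ has a bump function $b$ such that, at each point $x$, $|b(x+h)-b(x)|=O(\|h\|^q)$ as $h\to0$.*

PROOF. The identity mapping shows that (a) implies (b). Given (b), take $x_0\in g^{-1}(V)$ and a small $r>0$. By (2.1), the function $b(x)=\max\{0,\ r-\|g(x)-g(x_0)\|^q\}$ satisfies (c).

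Assume (c), and suppose that (a) fails. As before, we may take a bump function $f$ satisfying (c), and $\mu$, with $f(0)<\mu<0$. Choose $\varepsilon_n$ as in Lemma 2.2. The expression $\inf\{(\sum\|h_i\|^q)^{1/q}\mid\sum h_i=x\}$ is not an equivalent $q$-norm. So for each $n$ there are non-zero vectors $h_1,\dots,h_m$, depending on $n$, with
$$\Big\|\sum_ih_i\Big\|=1,\qquad\sigma_n:=\sum_i\|h_i\|^q<\varepsilon_n/n .$$
Let $T_n=\{\tau_0,\dots,\tau_m\}$, where $\tau_i=\sigma_n^{-1}\sum_{l\le i}\|h_l\|^q$, and let $\gamma_n(\tau_i)=\sum_{l\le i}h_l$. Apply Lemma 2.2.

The finite sums in Lemma 2.2(a) form a bounded set. The series must converge uniformly, since otherwise its blocks would give a copy of $c_0$, as in the proof of Theorem 4.2. We thus obtain $\bar t$ and $\bar x$ satisfying (2.2). For infinitely many $n$ we have $\bar t_n=\tau_i$ with $i\ge1$. Taking $s=\tau_{i-1}$ and $k_n=-a_nh_i\neq0$, we get
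$$f(\bar x+k_n)\le f(\bar x)-\varepsilon_n\sigma_n^{-1}\|h_i\|^q\le f(\bar x)-n\|k_n\|^q .$$
Since $\|k_n\|^q\le\sigma_n\to0$, this contradicts (c). ∎

For example, if $p<q\le1$, no homeomorphic embedding of $\ell_p$ into a $q$-normed space is everywhere differentiable.

## 5. Quasi-convex functions.

Let $F_1\subset F_2\subset F_3\subset F_4$ be Tagawa's classes of differentiable functions on a convex set which are, respectively, convex, pseudo-convex, strictly quasi-convex and quasi-convex [15, Section 4]. For these classes we need no assumption on the space.

THEOREM 5.1. *Let $A$ be an open convex subset of a linear topological space $X$, and let $f$ be quasi-convex and differentiable on $A$. Then $A$ is open in $X_c$, and $f$ is differentiable on $A$ for the topology of $X_c$, with the same differential. Hence each of the classes $F_1,\dots,F_4$ on $A$ is the same for $X$ and for $X_c$.*

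PROOF. Open convex sets are open in $X_c$. We may suppose that the point in question is $0$ and that $f(0)=0$. Fix $x\in X$ and $\eta>0$, and put $\alpha=f_0(x)$. There is a balanced neighborhood $U$ of $0$ such that, for all small $\varepsilon>0$, we have $\varepsilon(x+U)\subset A$ and
$$\varepsilon(\alpha-\eta)<f(\varepsilon y)<\varepsilon(\alpha+\eta)\qquad\text{for } y\in x+U. \tag{5.1}$$
By quasi-convexity, the upper bound holds on $x+\operatorname{co}U$. It remains to prove the lower bound on a neighborhood of $x$ in $X_c$. This is trivial if $f\ge0$ on $A$ and $\alpha=0$.

In the other cases we find a vector $z$, a convex balanced neighborhood $W$ of $0$, and numbers $\theta_\varepsilon\ge\varepsilon$ such that
$$f\le\varepsilon(\alpha-\eta)\quad\text{on }\theta_\varepsilon(z+W)\qquad\text{for all small }\varepsilon. \tag{5.2}$$
If $f(z)<0$ for some $z\in A$, take $\theta_\varepsilon=1$, and choose $W$ so that $z+W$ lies in the open convex set $\{f<f(z)/2\}$. If $f\ge0$ and $\alpha>0$, we may assume that $\eta<\alpha$. Take $z=0$ and $\theta_\varepsilon=\varepsilon$. Then (5.2) is the upper bound already proved, applied to the direction $0$.

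Fix $s\in(0,1)$ so that $sz-\lambda x\in U$ for $0\le\lambda\le s$. Suppose that $\varepsilon$ is small, $y\in x+(sW\cap\operatorname{co}U)$, and $f(\varepsilon y)\le\varepsilon(\alpha-\eta)$. Put $\lambda=s\varepsilon/\theta_\varepsilon\le s$ and $w=(1-\lambda)(x-y)/s\in W$. Then
$$(1-\lambda)\varepsilon y+\lambda\theta_\varepsilon(z+w)=\varepsilon(x+sz-\lambda x).$$
By (5.2) and quasi-convexity, $f\le\varepsilon(\alpha-\eta)$ at this point, contrary to (5.1). This proves the lower bound.

Conversely, differentiability for $X_c$ implies differentiability for the finer topology of $X$. The last assertion follows. ∎

## 6. Programming without local convexity.

We consider the problem of minimizing $f(x)$ subject to $x\in A$ and $g(x)\in B$, as in [15, Section 5], but with no convexity assumption on $f$, $g$ or $B$.

THEOREM 6.1. *Let $X$ be a quasi-Banach space which is not locally convex and contains no copy of $c_0$. Let $A\subset X$ be open, and let $B$ be a subset of a normed space $Y$. Suppose that $f:A\to R^1$ and $g:A\to Y$ are differentiable, and that $g(\bar x)$ is interior to $B$. If $r>0$ and the ball $\|x-\bar x\|\le r$ lies in $A$, then*
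$$\inf\{f(x)\mid g(x)\in B,\ \|x-\bar x\|=r\}\le f(\bar x).$$
*In particular, the set on the left is not empty.*

PROOF. The function $\psi(x)=\max\{f(x)-f(\bar x),\ \|g(x)-g(\bar x)\|\}$ is differentiable on $A$, and $\psi(\bar x)=0$. If the assertion fails, there is $\eta>0$ such that $\psi\ge2\eta$ on the sphere $\|x-\bar x\|=r$. Define $b=\max\{0,\eta-\psi\}$ in the ball, and $b=0$ outside it. Since $b$ vanishes near the sphere, it is a differentiable bump function. This contradicts Theorem 4.2. ∎

COROLLARY. *Let $X$, $Y$, $f$ and $g$ be as in Theorem 6.1, with $A=X$. Suppose that the optimal value is finite and equals the infimum of $f$ over the points with $g(x)\in\operatorname{int}B$. Then there is a minimizing sequence with $\|x_n\|\to\infty$.*

PROOF. Apply the theorem at each term of a minimizing sequence of such points, with sufficiently large radii. ∎

Thus on $\ell_p$ or $H^p$, $0<p<1$, no problem of this kind is well-posed in the sense of Tykhonov, that is, has all its minimizing sequences convergent.

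## 7. Remarks.

The first example shows that the copy of $c_0$ in Theorem 4.2 cannot be dispensed with.

EXAMPLE 1. Let $0<p\le1$, and let $(x_n^*)$ denote the decreasing rearrangement of $(|x_n|)$. The null sequences with $n^{1/p}x_n^*\to0$ form the separable part of weak $\ell_p$, a quasi-Banach space under
$$N(x)=\max_nn^{1/p}x_n^* .$$
The average of the $m$ cyclic shifts of $(k^{-1/p})_{k\le m}$ has quasi-norm $m^{1/p-1}\sum_{k\le m}k^{-1/p}$, which tends to infinity. So the space is not locally convex.

Let $\bar x\ne0$. With $j=\lceil n/2\rceil$ we have $x_n^*\le\bar x_j^*+(x-\bar x)_j^*$, whence
$$n^{1/p}x_n^*\le2^{1/p}\big(j^{1/p}\bar x_j^*+N(x-\bar x)\big).$$
It follows that, for some $m$, $N(x)=\max_{n\le m}n^{1/p}x_n^*$ on a neighborhood of $\bar x$. Each $x_n^*$ is a difference of two of the continuous convex functions $x_1^*+\dots+x_k^*$, $k\ge0$. Thus $N$ is differentiable off $0$, and it is differentiable at $0$ by continuity and homogeneity.

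The second example shows that Theorem 3.1, unlike the last assertion of Theorem 4.2, has no analogue for $q$-normed ranges.

EXAMPLE 2. Let $0<q<1$. We construct a quasi-Banach space $X$, a vector $e$ annihilated by every bounded operator from $X$ into a $q$-normed space, and a differentiable mapping $g:X\to L_q(R^1)$ with $g(e)\ne g(0)$.

Take $0<p<q(1-q)$. We can then choose $\alpha\in(q,1)$ and $\beta$ with
$$\alpha/p<\beta<1/p-1/q .$$
Divide the positive integers into blocks $I_n$ of length $d_n=3^n$. For $x\in\ell_p$, let $m_n(x)$ be $d_n^{1/p}$ times the median of the coordinates of $x$ in $I_n$. Then
$$|m_n(x)|\le2^{1/p}\|x\|,\qquad|m_n(x)-m_n(y)|\le d_n^{1/p}\|x-y\| .$$
On each bounded set these inequalities give $|m_n(x)-m_n(y)|\le Cd_n^{\alpha/p}\|x-y\|^\alpha$. Hence the function
$$\Phi(t,x)=t+\sum_nd_n^{-\beta}m_n(x)$$
is $\alpha$-Hölder on bounded subsets of $R^1\oplus\ell_p$. Put $w_n=d_n^{\beta-1/p}1_{I_n}$. The function $\Phi$ is invariant under translation by the closed linear span $Z$ of the vectors $(-1,w_n)$. So it defines a locally $\alpha$-Hölder function, again written $\Phi$, on $X=(R^1\oplus\ell_p)/Z$.

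Let $e$ be the class of $(1,0)$, so that $\Phi(e)=1$ and $\Phi(0)=0$. The vector $e$ is also the class of $(0,w_n)$, and is therefore a sum of $d_n$ vectors of quasi-norm at most $d_n^{\beta-1/p}$. For a bounded operator $S$ into a $q$-normed space,
$$\|Se\|^q\le\|S\|^q\,d_n^{\,1+q(\beta-1/p)}\longrightarrow0 .$$
Now put $g(x)=1_{(-\infty,\Phi(x)]}-1_{(-\infty,0]}$. Then
$$\|g(x+h)-g(x)\|_q=|\Phi(x+h)-\Phi(x)|^{1/q}=O(\|h\|^{\alpha/q}).$$
Since $\alpha>q$, the mapping $g$ has differential zero at every point, while $g(e)\ne g(0)$.

Among the spaces which contain $c_0$ and are not locally convex, both possibilities occur. The space of Example 1 has a differentiable quasi-norm, and $c_0\oplus\ell_p$, $0<p<1$, has none by Theorem 4.2. For these spaces Theorem 4.2 gives a necessary condition, and we have not obtained a characterization in linear terms.
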